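\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{On Kingman's bound for Markov-dependent queues and reflected autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the stationary mean of $W_{n+1}=[aW_n+X_n]^+$, $0<a\le1$, can be, given second-order information on the input. For $a=1$ and i.i.d.\ input with mean $m<0$ and variance $\sigma^2$, Kingman's bound is $\sigma^2/(2|m|)$. We prove that it holds for every finite-variance input driven by an irreducible Markov chain with $N$ states, once $\sigma^2$ is replaced by $(N/4+O(\sqrt N))(\sigma+\sigma_\infty)^2$, where $\sigma_\infty^2$ is the asymptotic variance. No mixing rate enters, and the coefficient $1/4$ is optimal. A bound of the same order holds for the sum of any number of independent $N$-state sources. For uncorrelated $N$-state input and $a=1$, the worst case is $N+O(\sqrt N)$ times Kingman's bound. If $N$ is unrestricted, $m<0$ and $\sigma$ are fixed and $a\uparrow1$, this factor is asymptotic to $\pi^{-2}\log^2(1/(1-a))$. Finally, for inputs whose spectrum is dominated by that of a given white noise, we find the worst case up to absolute constants for all $N$, $a$ and $m$ (with $m<0$ if $a=1$).
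\end{abstract}

\noindent\textbf{Keywords}: Workload; Kingman's bound; Markov-modulation; Autocorrelation; Extremal queues

\section{Introduction}
The recursion
\begin{equation}\label{rec}
W_{n+1}=[aW_n+X_n]^+,\qquad X_n=S_n-A_{n+1},\qquad a\in(0,1],
\end{equation}
describes the work found by successive customers of a single-server queue with service times $S_n$ and interarrival times $A_n$, when every arrival removes a fraction $1-a$ of the work present. For $a<1$ and i.i.d.\ input it was analysed in \cite{bmr}; see also \cite{blmp}. Input driven by a finite Markov chain was treated by Adan and Kulkarni \cite{ak} for $a=1$ and by Dimitriou \cite{dim} for $a<1$. These two papers derive transforms under rationality assumptions and use them to explore numerically how autocorrelation and cross-correlation affect the mean workload. In \cite{dim} a copula parameter is tuned to cancel the cross-correlation, and the relation between dependence, correlation and mean workload is left for further study.

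Behind these experiments lies a general question: what do the correlations of the input guarantee about the mean workload? For i.i.d.\ input with mean $m<0$ and variance $\sigma^2$, the classical answer is Kingman's inequality \cite{king},
\begin{equation}\label{kingman}
EW\le\frac{\sigma^2}{2|m|},
\end{equation}
which holds at every load and for every distribution. Under dependence, heavy-traffic theory suggests replacing $\sigma^2$ by the asymptotic variance $\sigma_\infty^2$, and approximations based on second-order descriptors are widely used \cite{fw}. However, Hajek and He \cite{hh} showed that inputs with the same mean and autocorrelation can produce very different mean queues.

Bounds valid at all loads are known for Markov-modulated queues with $a=1$; see Falin and Falin \cite{ff}, Grosof, Hong and Harchol-Balter \cite{ghh}, and Mou and Maguluri \cite{mm}. They contain a correction governed by the values of the solution of Poisson's equation, or by the mixing constants of the chain. These quantities can be arbitrarily large while $m$, $\sigma$, $\sigma_\infty$ and the number of states stay fixed. Extensions of Kingman's exponential tail bound, such as \cite{cp}, require the transforms of the input. We are not aware of an earlier analogue of \eqref{kingman} that covers all chains of a given size using variances alone.

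\subsection{Our contribution}
All inputs below are stationary with finite variance. We show that the loss in \eqref{kingman} is limited both by the number $N$ of background states and by the autoregressive parameter, and we determine its size.
\begin{enumerate}
\item For every $N$-state Markov-dependent input with $m<0$,
\begin{equation}\label{main}
EW\le\frac{\big(\sigma_\infty+c_N(\sigma+\sigma_\infty)\big)^2}{2|m|},\qquad c_1=0,\quad c_2=\frac1{\sqrt2},\quad c_N=\frac{1+\sqrt{N-2}}2\quad(N\ge3).
\end{equation}
For $N=1$ this is \eqref{kingman}. For $a<1$ we obtain a stronger form that also covers $m\ge0$ (Theorem \ref{thN}). For $a=1$, the leading term $\frac N4(\sigma+\sigma_\infty)^2$ of the numerator is optimal as $N\to\infty$, whatever the values of $m<0$, $\sigma$ and $\sigma_\infty$ (Theorem \ref{thsharp}).
\item If $X$ is a sum of independent sources with at most $N$ states each, \eqref{main} holds with $\sqrt{2\pi(N-1)}$ in place of $c_N$, however many sources there are (Theorem \ref{thmux}). If the background chain is reversible, it holds with $5/2$ in place of $c_N$ (Theorem \ref{threv}).
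\item For $a<1$ we bound the mean workload of an arbitrary stationary input by an explicit functional of its spectrum (Theorem \ref{thspec}).
\item For \emph{uncorrelated} Markov-dependent inputs with fixed $m<0$ and $\sigma>0$, the supremum of the ratio of $EW$ to $\sigma^2/(2|m|)$ is
\[
N+O(\sqrt N)\quad\text{($N$ states, $a=1$)},\qquad \frac{1+o(1)}{\pi^2}\log^2\frac1{1-a}\quad\text{(any number of states, $a\uparrow1$)};
\]
see Theorems \ref{thsharp} and \ref{thlog}.
\item For $N$-state inputs whose spectrum is dominated by that of white noise with variance $\sigma^2$, we have, up to absolute constants,
\begin{equation}\label{joint}
\sup EW-\frac{m^+}{1-a}\asymp\frac{\kappa\sigma^2}{|m|+\sigma\sqrt{\kappa(1-a)}},\qquad\kappa=\min\Big\{N,\ \log^2\frac e{1-a}\Big\}.
\end{equation}
This holds for all $N$, all $a<1$ and all real $m$. It also holds for $a=1$ and $m<0$, where $\kappa=N$ and $m^+/(1-a)$ is read as $0$ (Theorem \ref{thjoint}).
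\end{enumerate}

Several of our tools are classical. We use Kingman's variance computation, the martingale decomposition of Gordin and Lif\v sic \cite{gl}, and its forward--backward version due to Lyons and Zheng \cite{lz}. The squared logarithm is of Rademacher--Menshov type, and the matching example uses the Hilbert kernel, as in the theory of orthogonal series \cite{ks}. The role of $N$ is reminiscent of the Aldous--Shepp theorem on phase-type distributions \cite{as}. The main new step is to control the remainder of the martingale decomposition through the mean square of its increments rather than through its size (Lemmas \ref{lemcycle} and \ref{lemcross}).

\subsection{Structure of the paper}
Section \ref{basic} sets up the model and a subadditive form of Kingman's inequality. Section \ref{markov} contains the bounds for Markov-dependent input, and Section \ref{spectral} the bound for arbitrary stationary input. The extremal inputs are constructed in Section \ref{worst}. Section \ref{num} evaluates the constants, and Section \ref{con} lists what remains open.

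\section{Basic model and analysis}\label{basic}
Let $\{X_n\}_{n\in\mathbb Z}$ be stationary with mean $m$ and variance $\sigma^2<\infty$, and put $\xi_n=X_n-m$. Write $\gamma_k=\Cov(X_0,X_k)=\int_{-\pi}^{\pi}e^{ik\omega}F(d\omega)$, where $F$ is the spectral measure. We denote the $L^2$ norm by $\|\cdot\|$ and set $\Delta G_n=G_{n+1}-G_n$. We always assume $m<0$ when $a=1$. For $a<1$ we put $L=1/(1-a)$.

The input is \emph{Markov-dependent with $N$ states} if it is jointly stationary with an irreducible Markov chain $\{Y_n\}$ on $\{1,\ldots,N\}$, with transition matrix $P=(p_{i,j})$, such that
\[
P(X_n\le x,\,Y_{n+1}=j\mid Y_k,X_{k-1},\ k\le n)=p_{Y_n,j}F_{Y_n,j}(x)
\]
for some distribution functions $F_{i,j}$. The chain may be periodic, and $S_n$ and $A_{n+1}$ may be arbitrarily dependent given $(Y_n,Y_{n+1})$. The dependence structures of \cite[Sections 2--5]{dim} are all of this form. For such an input the limit $\sigma_\infty^2=\lim n^{-1}\Var(X_1+\cdots+X_n)$ exists.

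The stationary workload is the increasing limit of the solutions of \eqref{rec} started empty in the remote past:
\begin{equation}\label{loynes}
W_n=W_n(X)=\sup_{k\ge0}\sum_{j=1}^ka^{j-1}X_{n-j}.
\end{equation}
We write $W$ for $W_0$. It is a subadditive and convex function of $X$. By \eqref{rec} it is nondecreasing in $a$, and by \eqref{loynes} it increases to its value at $a=1$ as $a\uparrow1$. For $a<1$ it is square integrable. The idle time $I_n=W_{n+1}-aW_n-X_n\ge0$ then satisfies
\begin{equation}\label{idle}
W_{n+1}I_n=0,\qquad EI_0=(1-a)EW-m.
\end{equation}

Our bounds have the form $EW\le\Psi_a(m,K)$, where
\begin{equation}\label{psi}
\Psi_a(m,K)=\frac{m^+}{1-a}+\frac{K^2}{|m|+\sqrt{m^2+2(1-a)K^2}},\qquad K\ge0,
\end{equation}
and $0/0=0$. In particular $\Psi_a(m,K)\le\Psi_1(m,K)=K^2/(2|m|)$ for $m<0$. For $a<1$, $\Psi_a(m,K)$ is the larger root $w$ of $2w((1-a)w-m)=K^2$, and the substitution $y=(1+\cos\varphi)/2$ gives
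\begin{equation}\label{var}
\Psi_a(m,K)=\frac L2\Big(m+\sqrt{m^2+2K^2/L}\Big)=\max_{0\le y\le1}\Big\{Lmy+K\sqrt{2Ly(1-y)}\Big\}.
\end{equation}
Thus $\Psi_a$ is positively homogeneous in $(m,K)$, and increasing and concave in $K^2$.

For a centred stationary sequence $\xi$, let $\K_a(\xi)$ be the least $K\in[0,\infty]$ such that $EW(m+\xi)\le\Psi_a(m,K)$ for all $m$ (all $m<0$ if $a=1$). Monotone convergence gives
\begin{equation}\label{limit}
\K_1(\xi)\le\liminf_{a\uparrow1}\K_a(\xi).
\end{equation}

\begin{lemma}\label{lemK}
Let $\xi,\xi'$ be centred, square integrable and jointly stationary.
\begin{enumerate}
\item[(i)] $\K_a(\xi+\xi')\le\K_a(\xi)+\K_a(\xi')$.
\item[(ii)] If $\xi$ is a martingale difference sequence, then $\K_a(\xi)\le\|\xi_0\|$.
\item[(iii)] If $a<1$, then $\K_a(\xi)\le\sqrt{L/2}\,\|\xi_0\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $K>\K_a(\xi)$, $K'>\K_a(\xi')$ and $t=K/(K+K')$. Subadditivity of $W$ and homogeneity of $\Psi_a$ give
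\[
EW(m+\xi+\xi')\le\Psi_a(tm,K)+\Psi_a((1-t)m,K')=\Psi_a(m,K+K').
\]
(ii) By \eqref{limit} we may assume $a<1$. Take variances in $W_1-I_0=aW_0+X_0$. Since $W_1I_0=0$ and $\Cov(W_0,X_0)=0$,
\[
(1-a^2)\Var W+\Var I_0+2\,EW\,EI_0=\|\xi_0\|^2.
\]
By \eqref{idle}, $2EW((1-a)EW-m)\le\|\xi_0\|^2$, as required.

(iii) We have $EW\le L\,EX_0^+=\frac L2(m+E|X_0|)\le\frac L2(m+\sqrt{m^2+\|\xi_0\|^2})$. Compare with \eqref{var}.
\end{proof}

\section{Kingman's bound under Markov dependence}\label{markov}
\subsection{The case where the background chain is arbitrary}
We first consider inputs $X_n=m+\Delta G_n$, where $G_n=g(Y_n)$ for a real function $g$. The zeros of $\{W_n\}$ divide time into cycles. On $\{W_0=0\}$, let $\tau=\min\{n\ge1:W_n=0\}$ and $H=\max_{0\le j<\tau}(G_j-G_0)$.

\begin{lemma}\label{lemcycle}
For $a<1$ and every $m$, we have $EW\le\Psi_a(m,K)$ with $K^2=E[H^2;W_0=0]$.
\end{lemma}
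\begin{proof}
If $P(W_0=0)=0$, then $I_0=0$ and $EW=Lm\le\Psi_a(m,0)$. Otherwise, work on $\{W_0=0\}$ and put $n=\tau-1$ and $y=\tau^{-1}\sum_{j=0}^n(1-a^j)$. For $j\le n$ we have $W_j=\sum_{i=0}^{j-1}a^{j-1-i}X_i$. Changing the order of summation,
\[
\sum_{j=0}^nW_j=Lm\tau y+\sum_{j=1}^na^{n-j}(G_j-G_0)\le Lm\tau y+L(1-a^n)H.
\]
Concavity of $j\mapsto1-a^j$ gives $1-a^n\le2y$. Also $1-a^n\le1-a^\tau=\tau(1-y)/L$. Hence $L(1-a^n)\le\sqrt{2L\tau y(1-y)}$, and \eqref{var} yields
\[
\sum_{j=0}^{\tau-1}W_j\le\tau\,\Psi_a(m,H/\sqrt\tau).
\]
The chain is ergodic, so Kac's formula gives $E[\tau;W_0=0]=1$ and $EW=E[\sum_{j=0}^{\tau-1}W_j;W_0=0]$. Since $\Psi_a$ is concave in $K^2$, the claim follows from Jensen's inequality for the probability measure $\tau1_{\{W_0=0\}}dP$.
\end{proof}

The next estimate rests on a simple observation. A Markov chain cannot use one state efficiently both on its way up and on its way down, because on leaving that state it does not remember where it came from.

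\begin{lemma}\label{lemcross}
If the chain has $N$ states, then $\K_a(\Delta G)\le c_N\|\Delta G_0\|$ for all $a\in(0,1]$, with $c_N$ as in \eqref{main}.
\end{lemma}
\begin{proof}
Let $N\ge2$ and $\En=\|\Delta G_0\|^2$. By \eqref{limit} and Lemma \ref{lemcycle}, it suffices to show that $E[H^2;W_0=0]\le c_N^2\En$ for $a<1$ and all $m$.

Label the states so that $g(1)\le\cdots\le g(N)$. Put $l_i=g(i+1)-g(i)$, $l_0=l_N=0$, and
\[
\nu_i=P(Y_0\le i<Y_1)=P(Y_1\le i<Y_0),\qquad d_i^+=P(Y_0<i<Y_1),\qquad d_i^-=P(Y_1<i<Y_0).
\]
Now $|\Delta G_0|$ is the sum of the gaps $l_i$ crossed in one step. Squaring it and keeping only the diagonal and adjacent terms,
\begin{equation}\label{energy}
\sum_{i=1}^N\En_i\le\En,\qquad\text{where }\ \En_i=\nu_{i-1}l_{i-1}^2+\nu_il_i^2+2(d_i^++d_i^-)l_{i-1}l_i.
\end{equation}

Fix $1<i<N$. Let $\chi_i$ be the rate, per unit time, of passages from $\{1,\ldots,i-1\}$ to $\{i+1,\ldots,N\}$, made either in one step or through a sojourn in $i$. State $i$ is entered from below at rate $\alpha=\nu_{i-1}-d_i^+$ and from above at rate $\beta'=\nu_i-d_i^-$. It is left downwards at rate $\alpha'=\nu_{i-1}-d_i^-$ and upwards at rate $\beta=\nu_i-d_i^+$. Put $q=\alpha+\beta'=\alpha'+\beta>0$. By the Markov property $\chi_i=d_i^++\alpha\beta/q$, so
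\[
\chi_i-d_i^+=\frac{\alpha\beta}q,\qquad\chi_i-d_i^-=\frac{\alpha'\beta'}q,\qquad\nu_{i-1}-\chi_i=\frac{\alpha\alpha'}q,\qquad\nu_i-\chi_i=\frac{\beta\beta'}q.
\]
These four numbers are nonnegative, and the first two have the same product as the last two. Therefore $\chi_i-d_i^+-d_i^-\le\sqrt{(\nu_{i-1}-\chi_i)(\nu_i-\chi_i)}$. The arithmetic--geometric mean inequality now gives
\begin{equation}\label{local}
\chi_i(l_{i-1}+l_i)^2\le\En_i.
\end{equation}

Let $Q$ be the restriction of the underlying probability measure to $\{W_0=0,H>0\}$, and write $Q[\cdot]$ for the integral with respect to it. On this event let $b=Y_0$, and let $t$ be the state in which the maximum defining $H$ is first attained. Then $b<t$ and
\begin{equation}\label{twoH}
2H=\sum_{b<i<t}(l_{i-1}+l_i)+(l_b+l_{t-1}).
\end{equation}
A cycle with $b\le i<t$ contains an upward crossing of the $i$th gap, and a cycle with $b<i<t$ contains a passage counted by $\chi_i$. Different cycles are disjoint, so the ergodic theorem gives $Q(b\le i<t)\le\nu_i$ and $Q(b<i<t)\le\chi_i$. Set
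\[
U=Q\Big[\sum_{b<i<t}(l_{i-1}+l_i)^2\Big],\qquad V=Q[l_b^2+l_{t-1}^2].
\]
By \eqref{energy} and \eqref{local},
\[
U\le\En,\qquad \tfrac12U+V\le2\sum_il_i^2\,Q(b\le i<t)\le\En.
\]
The sum in \eqref{twoH} has at most $N-2$ terms. The Minkowski and Cauchy--Schwarz inequalities therefore give
\[
2\sqrt{Q[H^2]}\le\sqrt{(N-2)U}+\sqrt{2V}\le\sqrt{(N-2)U}+\sqrt{2\En-U}.
\]
For $N=2$ the right side is at most $\sqrt{2\En}$. For $N\ge3$ it is nondecreasing in $U\in[0,\En]$, hence at most $(\sqrt{N-2}+1)\sqrt\En$.
\end{proof}

\begin{theorem}\label{thN}
For every Markov-dependent input with at most $N$ states, and every $a\in(0,1]$,
\[
EW\le\Psi_a(m,K),\qquad K=\sigma_\infty+c_N(\sigma+\sigma_\infty).
\]
If $a<1$, one may also take $K=\sqrt{3/2}\,\sigma_a+c_N(\sigma+\sigma_a)$, where $\sigma_a^2=\sum_{k\in\mathbb Z}a^{|k|}\gamma_k$.
\end{theorem}
\begin{proof}
Let $\bar\xi(i)=E[\xi_0\mid Y_0=i]$. This function has stationary mean zero, so there is a solution of $(P-I)g=\bar\xi$. With $G_n=g(Y_n)$,
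\begin{equation}\label{gordin}
\xi_n=D_n+\Delta G_n,
\end{equation}
where $D$ is a stationary martingale difference sequence. Since $G$ is bounded, $\|D_0\|=\sigma_\infty$, and hence $\|\Delta G_0\|\le\sigma+\sigma_\infty$. Lemmas \ref{lemK} and \ref{lemcross} prove the first claim.

For the second, take instead $g=(I-aP)^{-1}\bar\xi$. Then $D_n=\xi_n+aG_{n+1}-G_n$ is a martingale difference sequence, and $\sum_{k\ge0}a^k\xi_k=G_0+\sum_{k\ge0}a^kD_k$. Taking second moments gives $\sigma_a^2=\|D_0\|^2+(1-a^2)\|G_0\|^2$. Moreover
\[
\|D_0-\xi_0\|^2=\|aG_1-G_0\|^2=a\|\Delta G_0\|^2+(1-a)^2\|G_0\|^2,
\]
so $\|a\Delta G_0\|\le\sigma+\sigma_a$. Applying Lemmas \ref{lemK} and \ref{lemcross} to $\xi=D+(1-a)G-a\Delta G$,
\[
\K_a(\xi)\le\|D_0\|+\sqrt{(1-a)/2}\,\|G_0\|+c_N(\sigma+\sigma_a).
\]
By Cauchy--Schwarz, the first two terms sum to at most $\sqrt{3/2}\,\sigma_a$.
\end{proof}

\begin{remark}
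Consider a continuous-time fluid queue whose net rate is a function of an irreducible $N$-state Markov process, with mean drift $m<0$ and asymptotic variance $\sigma_\infty^2$ per unit time. Its increments over intervals of length $\delta$ form a Markov-dependent input with mean $m\delta$, asymptotic variance $\sigma_\infty^2\delta$ and variance $O(\delta^2)$. Letting $\delta=2^{-k}\to0$ in Theorem \ref{thN} with $a=1$ shows that the mean buffer content is at most $(1+c_N)^2$ times its Brownian approximation $\sigma_\infty^2/(2|m|)$.
\end{remark}

\subsection{The case where the input is a sum of independent sources}
The joint chain of many sources has exponentially many states. Nevertheless, only the size of a single source matters.

\begin{theorem}\label{thmux}
Let $X$ be a finite sum of independent Markov-dependent inputs, each with at most $N$ states, and let $m,\sigma,\sigma_\infty$ refer to the sum. Then, for every $a\in(0,1]$,
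\[
EW\le\Psi_a(m,K),\qquad K=\sigma_\infty+\sqrt{2\pi(N-1)}\,(\sigma+\sigma_\infty).
\]
\end{theorem}
\begin{proof}
By \eqref{limit} we may assume $a<1$. Decomposing every source as in \eqref{gordin} gives $\xi=D+\sum_k\delta^{(k)}$, where $\delta^{(k)}=\Delta G^{(k)}$ and $D$ is a martingale difference sequence with $\|D_0\|=\sigma_\infty$. By independence, $\sum_k\|\delta_0^{(k)}\|^2=\|\xi_0-D_0\|^2\le(\sigma+\sigma_\infty)^2$. It remains to bound $\K_a(\sum_k\delta^{(k)})$.

For a single source and $0\le n<n'$ we have, pathwise,
\begin{equation}\label{alt}
\Big(\sum_{n<j\le n'}a^{j-1}\delta_{-j}\Big)^2\le(N-1)\sum_{n<j\le n'}a^{2(j-1)}\delta_{-j}^2.
\end{equation}
Indeed, in the notation of Lemma \ref{lemcross}, $\delta=\sum_{i<N}l_i\Delta1_{\{Y>i\}}$. The nonzero increments of an indicator alternate in sign, so their weighted sum is at most its first nonzero term in modulus. This proves \eqref{alt}, with constant $1$, for each summand. Now apply Cauchy--Schwarz in $i$, and note that at any given time the nonzero summands have the same sign.

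Let $\tilde\delta^{(k)}$ be independent copies of the $\delta^{(k)}$, and let $Z_k$ be independent standard normal variables. We apply Jensen's inequality, then the symmetry of $\delta^{(k)}-\tilde\delta^{(k)}$, then Jensen's inequality again with $E|Z_k|=\sqrt{2/\pi}$. For every $m$ this gives
\[
EW\Big(m+\sum_k\delta^{(k)}\Big)\le EW\Big(m+\sqrt{\pi/2}\sum_kZ_k(\delta^{(k)}-\tilde\delta^{(k)})\Big).
\]
Condition on all the chains. The partial sums $T_n$ in \eqref{loynes} for the input on the right are Gaussian, and \eqref{alt} gives
\[
\Var(T_{n'}-T_n)\le\sum_{n<j\le n'}a^{2(j-1)}q_{-j},\qquad q_n=\pi(N-1)\sum_k\big((\delta_n^{(k)})^2+(\tilde\delta_n^{(k)})^2\big).
\]
This upper bound is the conditional variance of the same increment for the input $m+\sqrt{q_n}\,Z_n'$, where the $Z'_n$ are new independent standard normal variables.

The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{at} states that if Gaussian vectors $T,T'$ have equal means and $\Var(T_i-T_j)\le\Var(T_i'-T_j')$ for all $i,j$, then $E\max T_i\le E\max T_i'$. With monotone convergence it yields $EW(m+\sum_k\delta^{(k)})\le EW(m+\sqrt q\,Z')$. Finally, $\sqrt q\,Z'$ is a martingale difference sequence with variance $Eq_0\le2\pi(N-1)(\sigma+\sigma_\infty)^2$, so Lemma \ref{lemK} completes the proof.
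\end{proof}

\subsection{The case where the background chain is reversible}
\begin{theorem}\label{threv}
For a Markov-dependent input with a reversible background chain and $m<0$, and every $a\in(0,1]$,
\[
EW\le\frac{\big(\sigma_\infty+\frac52(\sigma+\sigma_\infty)\big)^2}{2|m|}.
\]
\end{theorem}
\begin{proof}
By monotonicity we may take $a=1$. We first show that $\K_1(\zeta)\le\sqrt{12}\,\|\zeta_0\|$ whenever the time reversal $\zeta'_n=\zeta_{-n-1}$ is a stationary martingale difference sequence. For $\mu>0$ put
\[
V_n=W_n(\zeta'-\mu/2)+W_n(-\zeta'-\mu/2),\qquad R_n=\sup_{k\ge0}(V_{n+k}-k\mu/2).
\]
By Lemma \ref{lemK}(ii), $EV_0\le2\|\zeta_0\|^2/\mu$, so $R_n$ is finite. By \eqref{loynes}, $W_0(\zeta-\mu)\le R_0$. Since $V_1\ge V_0-\mu$ and $R_0=\max(V_0,R_1-\mu/2)$,
\[
-\mu/2\le R_0-R_1\le-\mu/2+(3\mu/2)1_{\{R_0=V_0\}}.
\]
Let $\varphi(x)=\int_0^x\min(u,M)\,du$. The difference $\varphi(R_0)-\varphi(R_1)$ is bounded, so it has mean zero by stationarity. By convexity it is at most $\varphi'(R_0)(R_0-R_1)$. Hence $E\min(R_0,M)\le3EV_0$. Letting $M\to\infty$ gives $EW(\zeta-\mu)\le6\|\zeta_0\|^2/\mu$, as claimed.

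Now take $G$ from \eqref{gordin} and put $h_n=\bar\xi(Y_n)$, $D_n^+=\Delta G_n-h_n$ and $D_n^-=\Delta G_n+h_{n+1}$. Then $2\Delta G=D^++D^--\Delta h$. The sequence $D^+$ consists of martingale differences, and by reversibility so does the time reversal of $D^-$. Also $\|D_0^\pm\|^2+\|h_0\|^2=\|\Delta G_0\|^2$. In Lemma \ref{lemcycle} applied to $-h$ we have $H^2\le2\sum_{j=0}^{\tau-1}h_j^2$, so Kac's formula and \eqref{limit} give $\K_1(-\Delta h)\le\sqrt2\|h_0\|$. Therefore
\[
\K_1(\Delta G)\le\frac{1+\sqrt{12}}2\|D_0^+\|+\frac1{\sqrt2}\|h_0\|\le\frac52\|\Delta G_0\|,
\]
and we conclude as in Theorem \ref{thN}.
\end{proof}

\section{Arbitrary stationary dependence}\label{spectral}
When $a<1$, a bound of Kingman's form holds without any Markov structure.

\begin{theorem}\label{thspec}
Let $a<1$. For every stationary input with finite variance and spectral measure $F$,
\[
EW\le\Psi_a(m,K),\qquad K^2=\frac2\pi\,\frac{\operatorname{artanh}\sqrt a}{\sqrt a}\int_{-\pi}^{\pi}\frac{F(d\omega)}{|1-ae^{i\omega}|}.
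\]
\end{theorem}
\begin{proof}
Let $R_n\in\{0,1,\ldots,\infty\}$ be the number of consecutive positive terms at the start of $W_{n+1},W_{n+2},\ldots$. Put $y_n=1-a^{R_n}$ and $y=Ey_0$. Iterating $W_n=1_{\{W_n>0\}}(aW_{n-1}+X_{n-1})$ gives, in $L^1$,
\[
W_0=\sum_{j\ge1}a^{j-1}X_{-j}1_{\{R_{-j}\ge j\}}.
\]
By stationarity,
\begin{equation}\label{dual}
EW=L\,E[X_0y_0]=Lmy+L\Cov(X_0,y_0).
\end{equation}
Since $R_0\le k+R_k$, we have $1-y_0\ge a^k(1-y_k)$. Multiplying by $y_0$ and taking expectations,
\begin{equation}\label{ycov}
\Var y_0-a^k\Cov(y_0,y_k)\le(1-a^k)\,y(1-y),\qquad k\ge1.
\end{equation}

Let $b_k=8/(\pi(4k^2-1))$ and $u(z)=\sum_{k\ge1}b_k(1-\operatorname{Re}z^k)$. The function $u$ is harmonic in the unit disc and continuous on its closure. By the Fourier series of $2|\sin(\omega/2)|$, it equals $|1-z|$ on the unit circle. Since $|1-z|$ is subharmonic, $u(z)\ge|1-z|$ in the disc. Multiply \eqref{ycov} by $b_k$ and sum over $k$. If $F_y$ is the spectral measure of $\{y_n-y\}$, this gives
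\[
\int|1-ae^{i\omega}|\,F_y(d\omega)\le\int u(ae^{i\omega})\,F_y(d\omega)\le u(a)\,y(1-y),
\]
where
\[
u(a)=(1-a)\sum_{j\ge0}a^j\sum_{k>j}b_k=\frac4{\pi L}\sum_{j\ge0}\frac{a^j}{2j+1}=\frac4{\pi L}\,\frac{\operatorname{artanh}\sqrt a}{\sqrt a}.
\]
The sequences $\{X_n\}$ and $\{y_n\}$ are jointly stationary. Cauchy--Schwarz in their spectral representation gives
\[
\Cov(X_0,y_0)^2\le\int\frac{F(d\omega)}{|1-ae^{i\omega}|}\int|1-ae^{i\omega}|\,F_y(d\omega)\le\frac{2K^2}L\,y(1-y).
\]
Insert this in \eqref{dual} and use \eqref{var}.
\end{proof}

In particular, if $F(d\omega)\le\sigma^2d\omega/(2\pi)$, then $\K_a(\xi)^2\le\Lambda(a)\sigma^2$, where
\begin{equation}\label{Lambda}
\Lambda(a)=\frac2\pi\,\frac{\operatorname{artanh}\sqrt a}{\sqrt a}\sum_{j\ge0}\binom{2j}j^2\Big(\frac a4\Big)^{2j}=\frac{\log^2L}{\pi^2}+O(1+\log L).
\end{equation}
Here we used Parseval's identity for $(1-z)^{-1/2}$ and $\binom{2j}j^216^{-j}=1/(\pi j)+O(j^{-2})$.

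\section{The worst-case dependence structures}\label{worst}
Fix $m$ and $\sigma>0$. Among the Markov-dependent inputs with mean $m$ and at most $N$ states, let $\mathcal U_N$ consist of the uncorrelated ones with variance $\sigma^2$, and let $\mathcal B_N\supset\mathcal U_N$ consist of those with $F(d\omega)\le\sigma^2d\omega/(2\pi)$. On $\mathcal B_N$ both the variance and the asymptotic variance are at most $\sigma^2$. Theorems \ref{thN} and \ref{thspec} therefore give, with $\Lambda(1)=\infty$,
\begin{equation}\label{upper}
\K_a(\xi)^2\le\sigma^2\min\{(\sqrt N+2)^2,\Lambda(a)\}\qquad\text{on }\mathcal B_N.
\end{equation}
The members of these classes constructed below take finitely many values, so they can be realized with constant interarrival times. For an input in $\mathcal U_N$ realized in this way, the service times are uncorrelated and all cross-covariances vanish.

\subsection{The case where $a=1$}
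Let $N$ be even, and arrange the states on the cycle
\[
N\to N-2\to\cdots\to2\to1\to3\to\cdots\to N-1\to N.
\]
Write $i^+$ and $i^-$ for the successor and the predecessor of $i$. From $i$ the chain moves to $i^+$ with probability $p_i$, and otherwise stays. Tours are completed at rate $r=(\sum_i1/p_i)^{-1}$, and the stationary probabilities are $\pi_i=r/p_i$. Given real numbers $d_i,J_i$ with $\sum_i(d_i+J_i)=0$, define
\begin{equation}\label{cyc}
\xi_n=\frac1{\sqrt r}\times\begin{cases}d_ip_i/(1-p_i),&Y_n=i=Y_{n+1},\\ J_i,&Y_n=i\ne Y_{n+1}.\end{cases}
\end{equation}
The sum of $\xi$ over a tour has mean zero, so $\xi$ is centred. Its variance is $\sum_i(J_i^2+d_i^2p_i/(1-p_i))$. Its asymptotic variance is $r$ times the variance of that sum, namely $\sum_id_i^2/(1-p_i)$.

\begin{lemma}\label{lemcyc}
Let $a=1$, $m<0$ and $s,t\ge0$. Consider a sequence of inputs $m+\xi$ of the form \eqref{cyc}, along which
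\[
\max_ip_i\to0,\qquad\max_{i\text{ odd}}\frac{\sqrt r}{p_i}\to0,\qquad\frac{p_N}{\sqrt r}\to0,\qquad J_i\to(-1)^{i+1}s,\qquad d_i\to(-1)^{i+1}t.
\]
Then the variance tends to $Ns^2$, the asymptotic variance tends to $Nt^2$, and
\[
\liminf2|m|\,EW\ge\frac{N^2}4(s+t)^2+\frac N2t^2.
\]
\end{lemma}
\begin{proof}
Only the last claim needs proof. Condition on entering state $N$ at time $0$, and let $\tau_N$ be the sojourn that starts then. For odd $i$ let $\tau_i$ be the most recent sojourn in $i$. These times are independent and geometric, so the $p_i\tau_i$ converge jointly in law to independent standard exponential variables $e_i$. Let $\Sigma$ be the total input during the odd sojourns. Since $\sqrt r\,\tau_i\to0$ in probability for odd $i$,
\[
\sqrt r\,\Sigma\Rightarrow H=\sum_{i\text{ odd}}(s+te_i).
\]
We have $W_0\ge\Sigma$. While the chain stays in $N$, the input is a constant $m'$ with $m'\to m$, and $\sqrt r\,\tau_N\to\infty$ in probability. Entrances to $N$ occur at rate $r$, so
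\[
EW\ge E\Big[r\sum_{j=0}^{\tau_N-1}(\Sigma+jm')^+\Big].
\]
The variable in brackets converges in law to $H^2/(2|m|)$. Apply Fatou's lemma and compute $EH^2$.
\end{proof}

\begin{theorem}\label{thsharp}
Let $a=1$ and $m<0$.
\begin{enumerate}
\item[(i)] For even $N$ and any numbers $\sigma,\sigma_\infty\ge0$, there is a sequence of $N$-state inputs with mean $m$, whose variances and asymptotic variances tend to $\sigma^2$ and $\sigma_\infty^2$, such that $\liminf2|m|EW\ge\frac N4(\sigma+\sigma_\infty)^2$.
\item[(ii)] For every $N\ge2$ and $\sigma>0$,
\[
\Big(N-\frac12\Big)\frac{\sigma^2}{2|m|}\le\sup_{\mathcal U_N}EW\le(\sqrt N+2)^2\frac{\sigma^2}{2|m|}.
\]
For even $N$, the factor $N-\frac12$ can be replaced by $N+\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $N$ even and $p_i=\varepsilon^{3^i}$ with $\varepsilon\to0$. Then $r\sim p_N$, and the conditions of Lemma \ref{lemcyc} on the $p_i$ hold. Put $J_i=(-1)^{i+1}s$ with $s=\sigma/\sqrt N$. The choice $d_i=(-1)^{i+1}\sigma_\infty/\sqrt N$ proves (i).

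The upper bound in (ii) is \eqref{upper}. For the lower bound we choose the $d_i$ so that all correlations vanish exactly. Let
\[
\alpha_i=E[\xi_0;Y_0=i]=\sqrt r(d_i+J_i),\qquad\beta_i=E[\xi_0;Y_1=i]=\sqrt r(d_i+J_{i^-}).
\]
For $k\ge1$ we have $E\xi_0\xi_k=\sum_{i,j}\beta_i(P^{k-1})_{i,j}\alpha_j/\pi_j$. A right eigenvector $\phi$ and a left eigenvector $(\pi_i\psi_i)_i$ of $P$, with eigenvalue $1-\theta$, are characterized by
\begin{equation}\label{eig}
\phi_{i^+}=(1-\theta/p_i)\phi_i,\qquad\psi_{i^-}=(1-\theta/p_i)\psi_i.
\end{equation}
They exist exactly when $\prod_i(1-\theta/p_i)=1$. One root is $\theta_N=0$. For $j<N$ and fixed $\delta\in(0,1)$, the product tends to infinity with opposite signs at the two points $\theta=(1\pm\delta)p_j$. So there is a root $\theta_j\sim p_j$, and for small $\varepsilon$ these $N$ roots are distinct. Thus $P$ is diagonalizable, and $E\xi_0\xi_k$ is a linear combination of the products $(\beta\cdot\phi^{(j)})(\alpha\cdot\psi^{(j)})$. It vanishes for all $k\ge1$ provided that
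\begin{equation}\label{system}
\sum_i(d_i+J_{i^-})\phi_i^{(j)}=0\quad(j\text{ odd}),\qquad\sum_i(d_i+J_i)\psi_i^{(j)}=0\quad(j\text{ even}).
\end{equation}
As $\psi^{(N)}$ is constant, the equation with $j=N$ is the centring condition.

The set $\{1,\ldots,j\}$ is an arc of the cycle. It ends at $j$ if $j$ is odd, and begins at $j$ if $j$ is even. The factor $1-\theta_j/p_i$ tends to $1$ for $i<j$ and to $-\infty$ for $i>j$. For odd $j$, put $\phi^{(j)}_j=1$ and solve \eqref{eig} backwards around the cycle. For even $j$, put $\psi_j^{(j)}=1$ and solve forwards. In both cases the vector tends to the indicator of $\{1,\ldots,j\}$. Moreover $\sum_{i\le j}J_{i^-}=-s$ for odd $j$, and $\sum_{i\le j}J_i=0$ for even $j$. So the coefficients of the linear system \eqref{system} converge to those of the nonsingular system
\[
d_1+\cdots+d_j=s\quad(j\text{ odd}),\qquad d_1+\cdots+d_j=0\quad(j\text{ even}).
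\]
For small $\varepsilon$, \eqref{system} therefore has a solution, and $d_i\to(-1)^{i+1}s$. Multiplying $\xi$ by a factor that tends to $1$ makes its variance exactly $\sigma^2$. Lemma \ref{lemcyc} with $t=s$ gives $\liminf2|m|EW\ge(N+\frac12)\sigma^2$. For odd $N$, use $N-1$ states.
\end{proof}

\begin{remark}
The factor $N/4$ is needed already in the exponential model of \cite{ak,dim} with $a=1$, at any load $\rho\in(0,1)$. In \eqref{cyc} take $p_i=\varepsilon$ for odd $i$, $p_i=\varepsilon^3$ for even $i$, $J_i=(-1)^{i+1}tp_i$ and $d_i=(-1)^{i+1}t(1-p_i)$. Then $\xi_n$ depends only on $Y_n$, and its negative values tend to $0$. Let arrivals be Poisson with rate $1$, and let $S_n$ be exponential with mean $\rho+\xi_n$. By Jensen's inequality, the mean workload is at least that of the input $\rho-1+\xi$. The exponential variables add $1+\rho^2+o(1)$ to both variances. Letting $\varepsilon\to0$ in Lemma \ref{lemcyc} and then $t\to\infty$ gives $\liminf2|m|EW/(\sigma+\sigma_\infty)^2\ge N/4$.
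\end{remark}

\subsection{The case where the number of states is unrestricted}
\begin{theorem}\label{thlog}
For fixed $m<0$ and $\sigma>0$, as $a\uparrow1$,
\[
\sup_N\,\sup_{\mathcal U_N}EW\sim\frac1{\pi^2}\log^2\Big(\frac1{1-a}\Big)\frac{\sigma^2}{2|m|}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{Lambda} and \eqref{upper}. For the lower bound, rescale so that $\sigma=1$. Put $T=\lfloor L/\log L\rfloor$ and $n=\lfloor T/\log L\rfloor$. Let
\[
x_j=\frac2{\pi j}\Big(1-\frac{|j|}n\Big)\quad\text{for odd }j\text{ with }|j|<n,
\]
and $x_j=0$ otherwise. Then $\hat x(\omega)=\sum_jx_je^{ij\omega}$ is $i$ times a Fej\'er mean of $\operatorname{sgn}\omega$, so $|\hat x|\le1$. Also $\sum_jx_j=0$ and $H=\sum_{j>0}x_j\sim\pi^{-1}\log L$. By the Fej\'er--Riesz theorem there is a finite real sequence $x'$ with $|\hat x|^2+|\hat x'|^2=1$.

Let $p=H^2/(mT)^2$. Take i.i.d.\ Bernoulli$(p)$ variables $B_t$ and, independently, i.i.d.\ fair signs $B_t'$. Define
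\[
\xi_t=\frac1{\sqrt{p(1-p)}}\sum_jx_jB_{t-j}+\sum_jx_j'B'_{t-j}.
\]
This sequence is centred and has a flat spectrum with variance $1$. It is a function of a finite sliding window of $(B,B')$, which is an irreducible Markov chain. Hence $m+\xi\in\mathcal U_N$ for some $N$.

For $n\le k\le T$, consider the event that $B_{-k}=1$ and all other $B_t$ with $-T-n<t<n$ vanish. These events are disjoint, and since $pT\to0$ their common probability is $p(1+o(1))$. On the $k$th event, bound $W_0$ below by the $k$th sum in \eqref{loynes}. The terms in $B'$ have conditional mean zero, so the conditional mean of $W_0$ is at least $a^TH/\sqrt p-|m|k=|m|(a^TT-k)$. As $a^T\to1$ and $n/T\to0$,
\[
EW\ge(1+o(1))\,p|m|\frac{T^2}2=(1+o(1))\frac{H^2}{2|m|}.
\]
\end{proof}

\subsection{The case where all parameters are arbitrary}
Let $a<1$. A \emph{burst of height $H$} is a random finite sequence $(z_1,\ldots,z_\tau)$, whose law is invariant under a global change of sign, with the following properties:
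\begin{itemize}
\item $E\tau\le L$, and $E|\sum_tz_te^{it\omega}|^2\le1$ for all $\omega$;
\item with probability at least $1/4$, it ends with a run of at most $1+L/4$ nonnegative terms whose sum is at least $H$;
\item with probability at least $1/4$, it begins with a run of at most $1+L/4$ nonpositive terms whose sum is at most $-H$.
\end{itemize}
Given such a burst, put
\[
K=\sigma H,\qquad\eta=8|m|L+K\sqrt L,\qquad p=K^2/\eta^2\le1/L.
\]
Concatenate i.i.d.\ blocks, each of which is a burst with probability $p$ and a single zero otherwise. Multiply the stationary version of this sequence by $\sigma/\sqrt p$, and call the result $\xi$. The height becomes $\sigma H/\sqrt p=\eta$.

\begin{lemma}\label{lemburst}
The input $m+\xi$ satisfies $F(d\omega)\le\sigma^2d\omega/(2\pi)$ and
\[
EW-Lm^+\ge\frac{pL\eta}{200}=\frac1{200}\,\frac{K^2}{8|m|+K/\sqrt L}.
\]
\end{lemma}
\begin{proof}
The mean block length $\ell$ lies in $[1,2]$. By sign symmetry, pairs of terms in different blocks contribute nothing to the covariances. So the density of $F$ with respect to $d\omega/(2\pi)$ is $(\sigma^2/\ell)E|\sum_tz_te^{it\omega}|^2\le\sigma^2$.

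Let $W^*$ be the workload at the start of a typical block. It is independent of that block, and $EW\ge EW^*/\ell\ge EW^*/2$.

Suppose first that $m\le0$, and let $0\le j\le L/4$. With probability at least $p(1-p)^j/4\ge3p/16$, the previous $j$ blocks are zeros and the block before them is a burst ending with the specified run. The terms of that run enter \eqref{loynes} with weights $a^i$, where $i\le L/2$, and $a^i\ge1-i/L\ge1/2$. On this event $W^*\ge\eta/2-|m|L\ge\eta/4$. There are at least $L/4$ such events and they are disjoint, so $EW\ge3pL\eta/512$.

Now let $m>0$, and put $v=EW-Lm=L\,EI_0$. During the specified initial run of a burst, the total idle time is at least $(\eta-2mL-W^*)^+$. Therefore
\[
v\ge\frac{pL}8E(\eta-2mL-W^*)^+\ge\frac{pL}8(\eta-4mL-2v)\ge\frac{pL\eta}{16}-\frac v4,
\]
and $v\ge pL\eta/20$.
\end{proof}

\begin{theorem}\label{thjoint}
There are absolute constants $c,C>0$ such that, for all $N\ge1$, $\sigma>0$, $a\in(0,1]$ and real $m$ (with $m<0$ if $a=1$),
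\[
\frac{c\,\kappa\sigma^2}{|m|+\sigma\sqrt{\kappa(1-a)}}\le\sup_{\mathcal B_N}EW-\frac{m^+}{1-a}\le\frac{C\,\kappa\sigma^2}{|m|+\sigma\sqrt{\kappa(1-a)}},
\]
where $\kappa$ is given in \eqref{joint}.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{psi}, \eqref{Lambda} and \eqref{upper}. The lower bound for $a=1$ follows from that for $a<1$ by monotonicity in $a$. By Lemma \ref{lemburst}, it remains to find a burst of height at least $c\sqrt\kappa$ for which the concatenation needs at most $N$ states.

A single fair sign is a burst of height $1$ and produces an i.i.d.\ input. This suffices when $\kappa$ is below any given absolute constant. Otherwise let $k$ be the largest integer with $4k^2+1\le N$ and $k2^{k+6}\le L$. Then $k\ge4$ and $k\ge c\sqrt\kappa$.

For $1\le j\le k$, let $\tau_j^+$ and $\tau_j^-$ be sums of $k$ geometric variables on $\{1,2,\ldots\}$ with mean $2^j$, all independent. Form the sequence
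\[
\underbrace{-2^{-k},\ldots,-2^{-k}}_{\tau_k^-},\ \ldots,\ \underbrace{-2^{-1},\ldots,-2^{-1}}_{\tau_1^-},\ \underbrace{2^{-1},\ldots,2^{-1}}_{\tau_1^+},\ \ldots,\ \underbrace{2^{-k},\ldots,2^{-k}}_{\tau_k^+},
\]
and multiply it by an independent fair sign to obtain $(z_t)$. The concatenation needs one state for each geometric variable and each sign, and one state for the zero block. This makes $4k^2+1$ states.

Each half of the sequence has mean length at most $k2^{k+1}\le L/32$. So $E\tau\le L$, and a given half is longer than $L/4$ with probability at most $1/8$. The absolute sum of a half has mean $k^2$ and variance at most $k^2$, so it is below $k^2/2$ with probability at most $4/k^2\le1/4$. Allowing for the sign, each of the two runs required of a burst occurs, with height $k^2/2$, with probability at least $5/16$.

It remains to bound $\sum_tz_te^{it\omega}$. Put $\lambda=|1-e^{i\omega}|$. Call the scale $j$ fast if $k2^j\lambda\le1$, and slow otherwise. In each half, the terms on slow scales are monotone, of one sign, and smaller than $k\lambda$ in modulus. By Abel summation they contribute at most $2k$ per half.

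Let $t_0$ be the last index of the first half. The terms on fast scales contribute at most
\[
\Big|\sum_{\rm fast}z_t\Big|+\lambda\sum_{\rm fast}|t-t_0|\,|z_t|.
\]
The means of the two halves cancel, so the first term has $L^2$ norm at most $\sqrt2k$. In the second sum, scale $j$ of one half contributes at most $(\tau_1^\pm+\cdots+\tau_j^\pm)2^{-j}\tau_j^\pm$. A geometric variable with mean $M$ has fourth moment at most $24M^4$, so $(E(\tau_j^\pm)^4)^{1/4}\le3k2^j$. Hence this contribution has $L^2$ norm at most $18k^22^j$. Summing over both halves and all fast scales, and multiplying by $\lambda$, gives at most $72k$.

Altogether $\|\sum_tz_te^{it\omega}\|\le80k$. Thus $z/(80k)$ is a burst of height $k/160$.
\end{proof}

\section{Numerical examples}\label{num}
For uncorrelated input with $m<0$, the mean workload is at most $\Lambda(a)$ times Kingman's bound, whatever the dependence. The values of \eqref{Lambda}, rounded upwards, are as follows.
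\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$a$&0.3&0.6&0.8&0.99&0.999\\ \hline
$\Lambda(a)$&0.74&0.95&1.31&4.10&7.56\\ \hline
\end{tabular}
\end{center}
For $a=1$ and $N=100$, Theorems \ref{thN} and \ref{thsharp} place the worst-case factor between $100.5$ and $141.6$. Removing one percent of the work at each arrival lowers it to at most $4.1$, for any number of states.

\section{Concluding remarks and open problems}\label{con}
For the classical queue, correlations alone do not bound the mean workload. They do so once the number of background states is bounded, and the loss relative to Kingman's bound is then linear in that number. For uncorrelated input, work removal caps this loss at order $\log^2(e/(1-a))$. These are worst-case statements. The extremal inputs have widely separated time scales and rare large excursions, and for a fully specified model the exact methods of \cite{ak,dim} are more precise.

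Three questions remain open. We have not determined the best constant for a fixed $N\ge2$; the bounds of Theorem \ref{thsharp}(ii) leave a gap of order $\sqrt N$. Theorem \ref{thjoint} is proved for dominated spectra, and we do not know whether its lower bound holds for exactly uncorrelated inputs throughout the parameter range. Finally, it would be useful to have similar bounds when the autoregressive parameter itself depends on the background chain.

\end{document}
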